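\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{Natural Type Selection for Gauss--Markov Sources:\\
An $M^{-6}$ Law for the Codebook Order and the Limits of the Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural type selection (NTS) adapts a random codebook to an unknown source by refitting the codebook distribution to the codewords that met the distortion constraint. Elshafiy and Rose proposed to run it over Markov codebooks of a prescribed order $M$. This paper determines what the order costs and where the iteration ends, for Gauss--Markov sources of any order $r\ge1$ under squared error, with Gaussian autoregressive codebooks and in the limit of long words. No finite order attains the rate-distortion function $R(d)$, but order $M\ge4r$ comes within $2^{11}(r/M)^4$ nats of it. For a fixed source, the gap decays exponentially below the critical distortion. Above it, with finitely many distortions excepted, the gap is of exact order $M^{-6}$. Although the optimization is not convex, its stationary points can accumulate, as $M$ grows, only at reverse water-filling solutions in which each spectral band is either fully served or entirely dropped. Each solution that drops a band, and whose water level is not a critical value of the spectrum, traps the iteration at all large orders. Consequently, NTS approaches $R(d)$ from arbitrary initial codebooks, at all distortions, if and only if the source spectrum is unimodal. From an initial codebook held fixed as $M$ grows, it attains the $M^{-6}$ law whatever the number of bands. Below the critical distortion and for large $M$, it converges to the best codebook of order $M$ from every start.
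\end{abstract}

\section{Introduction}

A lossless dictionary coder \cite{LZ} can copy its codewords from the past of the source. A lossy coder has to learn a reproduction distribution that differs from the source distribution, and the decoder never sees the source. Natural type selection (NTS), due to Zamir and Rose \cite{ZR}, meets both difficulties at once. Codewords are drawn at random until one of them ``$d$-matches'' the source word, and the next codebook is drawn from a distribution fitted to the winner. For memoryless sources and long words, this simulates the Arimoto--Blahut algorithm \cite{Ar,Bl} and approaches the rate-distortion function $R(d)$.

Memory can be handled by treating $M$ consecutive samples as one letter \cite{ENZR}. The resulting loss is $O(1/M)$ for Markov sources \cite{WZ}, and this order is attained in the simplest examples. Elshafiy and Rose \cite{ER} proposed instead to draw the codewords from a Markov chain of order $M$. For discrete alphabets, they argue that the memory then need not grow without bound. They also argue, by alternating minimization over convex sets \cite{CT}, that NTS finds the best chain of the prescribed order. Markov laws of a given order, however, are not closed under mixing, so two questions deserve a separate study. How close to $R(d)$ is the best codebook of order $M$? And does NTS find a codebook that good?

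We answer these questions for Gauss--Markov sources under squared error, with Gaussian autoregressive codebooks. Such codebooks underlie code-excited linear prediction \cite{SA}, whose low-delay version refits the filter to past reproductions \cite{Chen}. The answers are as follows.
\begin{itemize}
\item Finite order is never enough, but the loss decays very quickly. It is exponentially small below the critical distortion. It is of exact order $M^{-6}$ at all but finitely many distortions above it (Theorem~\ref{t:order}).
\item At large order, a fixed point of NTS treats each band of the spectrum in one of two ways: it water-fills the band or it ignores it (Theorem~\ref{t:class}).
\item Ignoring a band is stable when the water level is not a critical value of the spectrum. The resulting loss does not vanish as the order grows (Theorem~\ref{t:trap}).
\item These traps are the only obstacle. They are absent for unimodal spectra and below the critical distortion. A start that does not depend on $M$, such as a white codebook, avoids them at large orders (Theorem~\ref{t:conv}).
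\end{itemize}
All statements concern the recursion obtained by letting the word length tend to infinity at each iteration. We make no claim about finite alphabets or the cost of the search, and we do not use the theorems of \cite{ER}.

Besides \cite{ER}, the closest earlier work is that of Kochman and Zamir \cite{KZ1,KZ2}, who introduced NTS within a parametric class of codebooks. Our recursion is an instance of theirs. Ratson and Zamir \cite{RZ} pointed out that global convergence can fail in non-convex classes. We are not aware of an earlier rate in the order $M$, or of a description of all the fixed points. Approximation by reciprocals of polynomials was studied by Levin and Saff \cite{LS}. Their general Jackson-type theorem approximates a Lipschitz spectrum uniformly within $O(1/M)$. For the water-filling spectrum we obtain $O(1/M^2)$, with an error concentrated at the band edges.

Section~\ref{s:back} collects the background and Section~\ref{s:nts} derives the recursion. Section~\ref{s:main} states the results and outlines their proofs, Section~\ref{s:toy} gives two examples, and Section~\ref{s:conc} concludes. The full proofs are in the appendices.

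\section{Relevant Background on Random Coding}\label{s:back}

The source is a zero-mean stationary Gaussian Markov process of order $r\ge1$. Its spectral density is $S=1/A$, where $A$ is a polynomial of degree exactly $r$ in $x=\cos\omega$, positive on $[-1,1]$. We regard all spectra as functions of $x$. Let $\mu$ be the law of $\cos\omega$ for uniform $\omega\in[0,\pi]$, and write $\av{\varphi}=\int\varphi\,d\mu$. The Lebesgue measure $|G|$ of a set satisfies $\mu(G)\ge|G|/\pi$. Logarithms are natural. We put $\sigma^2=\av S$ and fix a mean squared error $0<d<\sigma^2$.

The \emph{bands} at level $\theta$ are the connected components of $\{S>\theta\}$. Their \emph{edges} are the endpoints at which $S=\theta$. The spectrum is \emph{unimodal} if no level has more than one band. A level is \emph{regular} if it is not a critical value of $\omega\mapsto S(\cos\omega)$. Equivalently, the zeros of $S-\theta$ in $[-1,1]$ are simple and differ from $\pm1$. At most $r+1$ levels are not regular. Reverse water-filling \cite{Be} gives
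\[
R(d)=\tfrac12\av{\log_+(S/\theta_d)},\qquad \av{\min(S,\theta_d)}=d .
\]
The \emph{critical distortion} is $S_{\min}=\min S$. Up to that distortion, $\theta_d=d$.

The spectra of the stationary Gaussian Markov codebooks of order at most $M$ form the set
\[
\cA_M=\{q=1/T:\ T\text{ a polynomial of degree}\le M,\ T>0\text{ on }[-1,1]\},
\]
which we topologize by the coefficients of $T$. For a bounded spectrum $q\ge0$ with $\av q>0$, and for $\theta>0$, put
\begin{gather*}
u=\frac q{q+\theta},\qquad a=S-\theta,\qquad f_\theta(q)=\log\Big(1+\frac q\theta\Big)+\frac S{q+\theta},\\
\Psi(q,\theta)=\av{f_\theta(q)}-\frac d\theta,\qquad D(q,\theta)=\av{\theta u+S(1-u)^2},\qquad \cR(q)=\tfrac12\sup_{\theta>0}\Psi(q,\theta).
\end{gather*}
Lemma~\ref{l:step} below identifies $\cR(q)$ as the coding rate of the random codebook with spectrum $q$. With $\lambda=1/\theta$,
\begin{equation}\label{e:conc}
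\partial_\lambda\Psi=D(q,\theta)-d,\qquad \partial_\lambda^2\Psi=-\av{\theta^2u^2+2\theta Su(1-u)^2}<0 .
\end{equation}
Thus $D$ is strictly increasing in $\theta$, and the supremum is attained at the solution $\theta(q)$ of $D(q,\theta)=d$ whenever there is one. There is always a solution if $q>0$. Dominated convergence gives the following continuity property.
\begin{quote}
(C) If $q_i>0$, $q_i\to q$ in measure and $\theta(q)$ exists, then $\theta(q_i)\to\theta(q)$. If the functions $\log(1+q_i)$ are also uniformly integrable, then $\cR(q_i)\to\cR(q)$.
\end{quote}

Since $f_\theta'(q)=(q-a)/(q+\theta)^2$, the pointwise minimizer of $f_\theta$ is $a_+=\max(a,0)$. Let $e_\theta(q)=f_\theta(q)-f_\theta(a_+)\ge0$. The function $\theta\mapsto\Psi(a_+,\theta)$ has $\lambda$-derivative $\av{\min(S,\theta)}-d$, so its maximum is $2R(d)$, attained at $\theta_d$. Hence
\begin{equation}\label{e:sand}
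\av{e_{\theta_d}(q)}\ \le\ 2\big(\cR(q)-R(d)\big)\ \le\ \av{e_{\theta(q)}(q)} .
\end{equation}

\section{Natural Type Selection}\label{s:nts}

In \cite{ER}, the next codebook is fitted to the transition counts of $K$ matching codewords of length $L$. For a Gaussian chain, the counts are replaced by sample autocovariances and the fit by the Yule--Walker equations. This gives Algorithm~\ref{alg}, which the decoder can follow without side information.

\begin{algorithm}
\caption{NTS with Gaussian Markov codebooks of order $M$}\label{alg}
\begin{algorithmic}[1]
\State Choose $q_0\in\cA_M$.
\For{$n=0,1,2,\dots$}
\For{each of $K$ new source words $\mathbf x\in\mathbb R^L$}
\State Draw independent Gaussian codewords with spectrum $q_n$ until $\|\mathbf x-\mathbf y\|^2\le Ld$.
\State Send the index of $\mathbf y$ and record its sample autocovariances at lags $0,\dots,M$.
\EndFor
\State Let $q_{n+1}\in\cA_M$ be the spectrum having the average of the recorded autocovariances.
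\EndFor
\end{algorithmic}
\end{algorithm}

For continuous $q>0$ and $\theta=\theta(q)$, define
\[
g[q]=\theta u+Su^2=q-u^2(q-a).
\]
Let $\Phi_Mq$ be the unique element of $\cA_M$ with the same autocovariances as $g[q]$ at lags $0,\dots,M$. The map $\Phi_M$ is continuous on $\cA_M$.

\begin{lemma}\label{l:step}
Fix $K$ and $q_n=q\in\cA_M$. As $L\to\infty$, the logarithm of each transmitted index, divided by $L$, converges in probability to $\cR(q)$, and $q_{n+1}$ converges in probability to $\Phi_Mq$.
\end{lemma}

From now on, NTS means the recursion $q_{n+1}=\Phi_Mq_n$. As a function of $T=1/q$,
\begin{equation}\label{e:grad}
\partial_Tf_\theta=-u^2(q-a).
\end{equation}
By the envelope theorem, the derivative of $2\cR$ in a direction $V$ is therefore $\av{(g[q]-q)V}$. So the fixed points of $\Phi_M$ are exactly the stationary points of $\cR$ on $\cA_M$. They are the solutions of
\begin{equation}\label{e:fix}
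\av{u^2(q-a)V}=0\quad\text{for all polynomials $V$ of degree}\le M,\qquad\theta=\theta(q).
\end{equation}

\begin{lemma}\label{l:desc}
For $q\in\cA_M$ we have $\cR(\Phi_Mq)\le\cR(q)$ and $\av{\Phi_Mq}=\av{g[q]}\le\sigma^2+d$. The sets $\{q\in\cA_M:\cR(q)\le C,\ \av q\le C'\}$ are compact. Every NTS trajectory stays in one of them, and its limit points are fixed points. The minimum $R_M(d)=\min_{\cA_M}\cR$ is attained at a fixed point.
\end{lemma}

Both lemmas follow standard lines and are proved in Appendix A. By Lemma~\ref{l:desc}, the final rate
\[
\cR_M^\infty(q_0)=\lim_{n\to\infty}\cR(\Phi_M^nq_0)
\]
exists and is the rate of a fixed point.

\section{Order and Convergence of NTS for Gauss--Markov Sources}\label{s:main}

We begin with the best codebook of order $M$. The notation $\asymp$ means that the ratio of the two sides stays between positive constants for large $M$. The constants may depend on $S$ and $d$.

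\begin{theorem}\label{t:order}
For every $M$ we have $R_M(d)>R(d)$. For $M\ge4r$,
\[
R_M(d)-R(d)\le2^{11}(r/M)^4 .
\]
Moreover, the following hold as $M\to\infty$.
\begin{enumerate}
\item[(a)] If $d<S_{\min}$, then $(R_M(d)-R(d))^{1/M}\to\kappa^{-2}$. Here $\kappa$ is the least modulus of a number $\zeta\in\mathbb C$ with $|\zeta|>1$ and $A\big((\zeta+\zeta^{-1})/2\big)=1/d$.
\item[(b)] If $d=S_{\min}$ and $S$ has a positive second derivative in $\omega$ at each of its global minima, then $R_M(d)-R(d)\asymp M^{-5}$.
\item[(c)] If $d>S_{\min}$ and $\theta_d$ is regular, then $R_M(d)-R(d)\asymp M^{-6}$.
\end{enumerate}
\end{theorem}

The exponent in (c) arises as follows. The target $(S-\theta)_+$ has a corner at each band edge. Outside the bands, $T=1/q$ is free to grow exponentially. The edge therefore behaves like the endpoint of an interval, where polynomials of degree $M$ resolve distances of order $M^{-2}$. An error of height $M^{-2}$ on a width $M^{-2}$ costs $M^{-6}$. Appendix B gives the construction and the matching lower bound. Part (a) is proved in Appendix E.

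To describe the other fixed points, call $(\theta,B)$ a \emph{water-filling solution} if $\theta>0$, $B$ is a nonempty union of bands at level $\theta$, and
\[
\theta\mu(B)+\av{S\one_{B^c}}=d .
\]
Its spectrum is $q_B=(S-\theta)\one_B$. One checks directly that $\theta(q_B)=\theta$ and that its rate is
\[
R_B=\cR(q_B)=\tfrac12\av{\one_B\log(S/\theta)} .
\]
The solution is \emph{complete} if $B$ contains all the bands. Then $\theta=\theta_d$ and $R_B=R(d)$. Every incomplete solution has $R_B>R(d)$, by \eqref{e:sand}.

\begin{theorem}\label{t:class}
For each $M$ in an infinite set of orders, let $q_M$ be any fixed point of $\Phi_M$. Then there are a water-filling solution $(\theta,B)$ and a subsequence along which $\theta(q_M)\to\theta$, $q_M\to q_B$ in measure, and $\cR(q_M)\to R_B$. If this solution is complete and $\theta_d$ is regular, then $\cR(q_M)-R(d)=O(M^{-6})$ along the subsequence.
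\end{theorem}

The proof, in Appendix C, tests \eqref{e:fix} against the codebook constructed for Theorem~\ref{t:order}. This shows that any fixed point does as well as that codebook, except at frequencies where it has almost no power. A polynomial of degree $M$ needs a width of order at least $M^{-2}$ to pass from a served part of a band to an ignored part. Away from the edges, the passage alone would cost more than the test allows.

The next result shows that incomplete solutions do occur as limits.

\begin{theorem}\label{t:trap}
Let $(\theta_0,B)$ be an incomplete water-filling solution with $\theta_0$ regular. For all large $M$, there is an open set $\mathcal O_M\subset\cA_M$ that contains a local minimizer of $\cR$ and satisfies
\[
\Phi_M(\mathcal O_M)\subset\mathcal O_M,\qquad \sup_{q\in\mathcal O_M}|\cR(q)-R_B|\to0 .
\]
\end{theorem}

The reason is that a codebook has to spend some of its order to place even a little power in an ignored band. That order would be better spent on the edges of the bands already served. Appendix D shows that the exchange is unprofitable at first, which creates a barrier.

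\begin{theorem}\label{t:conv}
\begin{enumerate}
\item[(a)] Let $q_0$ be a fixed autoregressive spectrum, for example a constant. Then $\cR_M^\infty(q_0)\to R(d)$ as $M\to\infty$. If $d>S_{\min}$ and $\theta_d$ is regular, then
\[
\cR_M^\infty(q_0)-R(d)\asymp M^{-6}.
\]
\item[(b)] If there is no incomplete water-filling solution, the conclusions of (a) also hold for the worst start, that is, for $\sup_{q_0\in\cA_M}\cR_M^\infty(q_0)$.
\item[(c)] If $d<S_{\min}$ and $M$ is large enough, then $\Phi_M$ has exactly one fixed point. It is the minimizer of $\cR$ on $\cA_M$, and NTS converges to it from every start.
\end{enumerate}
\end{theorem}

For (a), the early iterates follow the unconstrained Arimoto--Blahut recursion, so the final rate tends to $R(d)$. Theorem~\ref{t:class} then turns this qualitative statement into the optimal order. The details are in Appendix E.

\begin{corollary}
We have $\sup_{q_0\in\cA_M}\cR_M^\infty(q_0)\to R(d)$ for every $d\in(0,\sigma^2)$ if and only if $S$ is unimodal.
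\end{corollary}

\begin{proof}
A unimodal spectrum has no incomplete solution, so Theorem~\ref{t:conv}(b) applies. If some level has two or more bands, so do all slightly higher levels, and one of these is regular. Choosing a single band at that level defines an incomplete solution for some $d\in(0,\sigma^2)$. Theorem~\ref{t:trap} applies to it.
\end{proof}

\section{Toy Examples}\label{s:toy}

Let $0<\alpha<1$, and let $Z_t$ be white Gaussian noise of unit variance. In both examples $\sigma^2=1/(1-\alpha^2)$ and $S_{\min}=(1+\alpha)^{-2}$.

\paragraph{A first-order source.} For $X_t=\alpha X_{t-1}+Z_t$, the spectrum is monotone and all levels strictly between its extremes are regular. Theorem~\ref{t:order} thus covers every distortion. Below $S_{\min}$ the exponent is given by $\kappa+\kappa^{-1}=(d^{-1}-1-\alpha^2)/\alpha$. At $S_{\min}$ the gap is of order $M^{-5}$. Above $S_{\min}$ it is of order $M^{-6}$, and NTS attains this order from every start. For comparison, when $d\le S_{\min}$, coding with independent $M$-vectors loses exactly $(\log\sigma^2)/(2M)$ nats per sample.

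\paragraph{A second-order source.} For $X_t=\alpha X_{t-2}+Z_t$, the spectrum has equal peaks at $\omega=0$ and $\omega=\pi$. Let $(\sigma^2+S_{\min})/2<d<\sigma^2$. Serving only one peak, at the level $\theta_{2d-\sigma^2}$, is an incomplete solution with a regular level. Its rate is $R_B=\frac12R(2d-\sigma^2)$, which tends to $\frac12\log(1+\alpha)$ as $d$ decreases to its lower limit. On the other hand, $S\le1/\sin^2(2\omega)$ and $\theta_d\ge\sigma^2/2$, so $R(d)\to0$ as $\alpha\to1$, uniformly in these $d$. Thus $R(d)$ can be arbitrarily small while NTS, at every large order, has a trap at nearly half a bit per sample.

\section{Conclusion}\label{s:conc}

For Gauss--Markov sources and Gaussian autoregressive codebooks, the proposal of \cite{ER} succeeds in a quantitative form. At regular levels above the critical distortion, an excess rate $\varepsilon$ needs order $\asymp\varepsilon^{-1/6}$, and NTS from a white codebook achieves it. Exact optimality at a finite order fails. So does convergence from every start, for multimodal spectra at suitable distortions, even with an arbitrarily large order. We have not determined whether a unimodal spectrum has a unique fixed point above the critical distortion, or how many iterations are needed.

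\appendix

\section*{Appendix A -- Proofs of Lemmas \ref{l:step} and \ref{l:desc}}

\paragraph{Proof of Lemma~\ref{l:step}.}
We use exponential tilting, as in \cite{DK}. Let $Q$ be the law of a codeword and $\Sigma$ its covariance matrix, and put $H=\Sigma(\Sigma+\theta I)^{-1}$. Tilting $Q$ by $\exp(-\|\mathbf x-\mathbf y\|^2/2\theta)$ gives the Gaussian law $P_{\theta,\mathbf x}$ with mean $H\mathbf x$ and covariance $\theta H$. The normalizing constant is
\[
Z_\theta(\mathbf x)=\det(I+\Sigma/\theta)^{-1/2}\exp\big(-\tfrac12\mathbf x^{\mathsf T}(\Sigma+\theta I)^{-1}\mathbf x\big).
\]
For Toeplitz matrices with positive rational symbols, normalized log-determinants and normalized traces of products and inverses converge to the corresponding spectral averages \cite{Gr}. A Gaussian quadratic form of bounded norm, divided by $L$, has variance $O(1/L)$. Hence, in probability over the source word:
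\begin{itemize}
\item $-L^{-1}\log Z_\theta\to\frac12\av{f_\theta(q)}$;
\item the $P_{\theta,\mathbf x}$-mean of $\|\mathbf x-\mathbf y\|^2/L$ tends to $D(q,\theta)$;
\item the $P_{\theta,\mathbf x}$-mean of the lag-$k$ sample autocovariance tends to $\av{(\theta u+Su^2)\cos k\omega}$.
\end{itemize}
When $\|\mathbf x\|^2\le2\sigma^2L$, the Chernoff bound shows that these statistics deviate from their means by a fixed amount with exponentially small $P_{\theta,\mathbf x}$-probability.

Let $\mathcal B$ be the set of $d$-matches. For $\theta<\theta(q)$, the tilted law concentrates inside $\mathcal B$ at distortion $D(q,\theta)$. Changing measure and letting $\theta\uparrow\theta(q)$ gives $Q(\mathcal B)\ge e^{-L(\cR(q)+o(1))}$. For $\theta=\theta(q)$ and any event $F$,
\[
Q(F\cap\mathcal B)\le Z_\theta e^{Ld/2\theta}P_{\theta,\mathbf x}(F)=e^{-L(\cR(q)+o(1))}P_{\theta,\mathbf x}(F).
\]
Given $\mathbf x$, the index is geometric with parameter $Q(\mathcal B)$, and the match has law $Q(\cdot\mid\mathcal B)$. Taking $F$ to be the whole space gives the first claim. Taking $F$ to be a deviation of a sample autocovariance gives the second, because the Yule--Walker fit is continuous. \qed

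\paragraph{Proof of Lemma~\ref{l:desc}.}
Put $h(z)=z-1-\log z$ and $\Delta(v,q)=\av{h(v/q)}$. Matching of autocovariances gives
\begin{equation}\label{e:pyth}
\Delta(g[q],q')=\Delta(g[q],\Phi_Mq)+\Delta(\Phi_Mq,q')\qquad(q'\in\cA_M).
\end{equation}
At each frequency, consider a scalar Gaussian channel with input variance $S$, gain $b$ and noise variance $s>0$. Its output variance is $v=b^2S+s$ and its distortion is $\rho=(1-b)^2S+s$. Completing the square,
\[
\frac\rho\theta+\log\frac vs+h\Big(\frac vq\Big)=f_\theta(q)+h\Big(\frac s{\theta u}\Big)+\frac{(b-u)^2S}{\theta u}.
\]
The last two terms are twice the divergence between the input-output laws of the channels $(b,s)$ and $(u,\theta u)$. By data processing, their sum is at least $h\big(v/(\theta u+Su^2)\big)$. Take $\theta=\theta(q)$. For continuous $b$ and $s>0$ with $\av\rho=d$, we obtain
\begin{equation}\label{e:three}
2\cR(q)\le\av{\log(v/s)}+\Delta(v,q)-\Delta(v,g[q]).
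\end{equation}
Equality holds for the \emph{channel of $q$}, namely $(b,s)=(u,\theta u)$, whose output spectrum is $g[q]$. Apply \eqref{e:three} to $\Phi_Mq$ with the channel of $q$, and use \eqref{e:pyth}. This yields
\begin{equation}\label{e:drop}
2\cR(\Phi_Mq)\le2\cR(q)-\Delta(\Phi_Mq,q).
\end{equation}
Also $\av{g[q]}=\av{\theta u}+\av{Su^2}\le d+\sigma^2$.

For compactness, let $q_i=1/T_i$. If $T_i$ is unbounded, then along a subsequence $T_i/\max T_i$ tends to a nonzero polynomial, so $q_i\to0$ almost everywhere. Then $\liminf2\cR(q_i)\ge(\sigma^2-d)/\theta$ for every $\theta$, and $\cR(q_i)\to\infty$. If instead $T_i$ tends to a polynomial with a zero in $[-1,1]$, that zero is at least double in $\omega$, and $\av{q_i}\to\infty$ by Fatou's lemma. This proves compactness.

Along a trajectory, \eqref{e:drop} gives $\Delta(q_{n+1},q_n)\to0$, so limit points are fixed points. Applying $\Phi_M$ to a minimizing sequence shows that the minimum is attained. A minimizer is stationary, hence a fixed point. \qed

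\section*{Appendix B -- Autoregressive Approximation of the Water-Filling Spectrum}

In the rest of the paper, $c$ and $C$ are positive constants that do not depend on $M$ or on the codebook. We use three classical inequalities for a polynomial $p$ of degree at most $\nu$ \cite{BE}. Markov's inequality states that $\max_J|p'|\le2\nu^2\max_J|p|/|J|$ on any interval $J$. Bernstein's inequalities state that $|dp/d\omega|\le\nu\max_{[-1,1]}|p|$, and that $|p((\zeta+\zeta^{-1})/2)|\le|\zeta|^\nu\max_{[-1,1]}|p|$ for $|\zeta|\ge1$.

Given $\theta>0$ and $q=1/T\in\cA_M$, put
\begin{equation}\label{e:p}
\ell=\frac aS=1-\theta A,\qquad p=1-\frac\ell u=1-\ell(1+\theta T)=\frac\theta S(1-aT).
\end{equation}
Then $p$ is a polynomial of degree at most $\nu=M+r$, and $p=1$ at every real or complex zero of $\ell$. Where $\ell>0$ we have $u=\ell/(1-p)$, so
\begin{equation}\label{e:pu}
|p|\le\tfrac12\ \Rightarrow\ u\ge\tfrac23\ell,\qquad\qquad|p|\ge\tfrac18\ \Rightarrow\ |u-\ell|\ge\tfrac19\ell .
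\end{equation}
Note that $q<a$ if and only if $u<\ell$. At such points put $w=q/a$ and $\hat w=u/\ell$. Elsewhere put $w=\hat w=1$.

\begin{lemma}\label{l:pt}
Pointwise,
\[
e_\theta(q)\ge\tfrac12(u-\ell_+)^2,\qquad w\,e_\theta(q)\ge\tfrac12\hat w(u-\ell_+)^2,\qquad w\ge\hat w\min(1,\theta/S).
\]
\end{lemma}

\begin{proof}
If $\ell\le0$, then $e_\theta(q)=-\log(1-u)-uS/\theta\ge u^2/2$. If $\ell>0$, then $e_\theta(q)=h(z)$, where $z=S/(q+\theta)=(1-u)/(1-\ell)$. For $u\ge\ell$, use $h(z)\ge(1-z)^2/2$ and $1-z\ge u-\ell$. For $u<\ell$, we have $1<z\le S/\theta$ and $w=\hat w/z$. Now use $h(z)\ge z(1-1/z)^2/2$ and $1-1/z\ge\ell-u$.
\end{proof}

\begin{lemma}\label{l:comp}
Let $M\ge4r$ and $N=M^2/(64r^2)$. For each $\theta>0$ there is $\tilde q_\theta\in\cA_M$, depending continuously on $\theta$, such that
\[
0\le\tilde q_\theta-a_+\le\frac S{N(1+N|\ell|)^3},\qquad e_\theta(\tilde q_\theta)\le\frac1{N^2(1+N|\ell|)^2}.
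\]
\end{lemma}

\begin{proof}
As in Jackson's theorem, we use a power of the Fej\'er kernel. Let $j=\lfloor M/4r\rfloor+1\ge2$, so that $j^2/4\ge N$. Define the polynomial $F$ by $F(\sin^2\beta)=\big(\sin j\beta/(j\sin\beta)\big)^2$. Then
\[
F(t)=\prod_{i=1}^{j-1}\Big(1-\frac t{t_i}\Big),\qquad t_i=\sin^2\frac{i\pi}j,\qquad\sum_i\frac1{t_i}=\frac{j^2-1}3\ge N .
\]
For $t\le0$, this gives $F(t)\ge1+N|t|$. For $0\le t\le t_1$, it gives $F(t)\le e^{-Nt}$. For $t_1\le t\le1$, we have $j^2t\ge4$ and $F(t)\le1/(j^2t)\le1/(1+j^2t/4)$. Hence $0\le F(t)\le1/(1+Nt)$ on $[0,1]$. Put
\[
\tilde q_\theta=\frac{S-\theta}{1-F(\ell)^4},\qquad\text{that is,}\qquad\frac1{\tilde q_\theta}=A\,\frac{1-F(\ell)^4}\ell .
\]
The last expression is a polynomial of degree at most $4r(j-1)\le M$. It is positive on $[-1,1]$, because $\ell<1$. For either sign of $\ell$,
\[
0\le\tilde q_\theta-a_+\le\frac{S|\ell|}{(1+N|\ell|)^4-1}\le S\eta,\qquad\eta=\frac1{N(1+N|\ell|)^3}.
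\]
For $a_+\le q\le\tilde q_\theta$ we have $q+\theta\ge S$ and $q-a\le S(\eta+|\ell|)$. Integrating $f_\theta'$ gives $e_\theta(\tilde q_\theta)\le\eta(\eta+|\ell|)$. Finally, $\eta+|\ell|\le(1+N|\ell|)/N$.
\end{proof}

Write $\varepsilon_M(\theta)=N^{-2}\av{(1+N|\ell|)^{-2}}$. Uniformly for $\theta$ near a regular level, $\mu\{|\ell|\le y\}\le Cy$ for all $y>0$. Uniformly for $\theta$ near $S_{\min}$, under the assumption of Theorem~\ref{t:order}(b), this measure is at most $C\sqrt y$. Therefore
\begin{equation}\label{e:eps}
\varepsilon_M(\theta)\le
\begin{cases}
2^{12}(r/M)^4&\text{for all }\theta,\\
CM^{-6}&\text{near a regular level},\\
CM^{-5}&\text{near $S_{\min}$, in case (b)}.
\end{cases}
\end{equation}

\paragraph{Proof of Theorem~\ref{t:order}, except part (a).}
If $\cR(q)=R(d)$ for some $q\in\cA_M$, then \eqref{e:sand} forces $q=a_+$ at level $\theta_d$. Then $p$ vanishes on a band, hence identically. This is impossible, because $\ell$ has a complex zero, at which $p=1$.

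For the upper bounds, consider the continuous function $D(\tilde q_\theta,\theta)$. It tends to $0$ as $\theta\to0$, since $1-u\le\theta/S$. It is at least $\sigma^2$ at $\theta=2\max S$, since there $\theta u+S(1-u)^2\ge S$. So it equals $d$ at some $\theta_M\le2\max S$, and \eqref{e:sand} gives
\[
2\big(R_M(d)-R(d)\big)\le\varepsilon_M(\theta_M).
\]
By Lemma~\ref{l:pt}, $\av{(u-\ell_+)^2}\to0$ for these codebooks. Hence $\av{\min(S,\theta_M)}\to d$ and $\theta_M\to\theta_d$. Now apply \eqref{e:eps}.

For the lower bounds, take any $q\in\cA_M$ and work at level $\theta_d$. By Lemma~\ref{l:pt} and \eqref{e:pu}, $e_{\theta_d}(q)\ge c\ell^2$ wherever $\ell>0$ and $|p|\ge\frac12$.

In case (c), let $I$ be the closure of a band. It has an edge, so $\max_I|p|\ge1$. By Markov's inequality, $|p|\ge\frac12$ on a subinterval of length $|I|/(4\nu^2)$. Regularity gives $\ell\ge c\operatorname{dist}(x,\partial I)$ on $I$. Hence $\av{e_{\theta_d}(q)}\ge c\nu^{-6}$.

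In case (b), $\ell\ge0$ has a zero, so $\max|p|\ge1$. By Bernstein's inequality, $|p|\ge\frac12$ on an $\omega$-interval of length $1/(2\nu)$. Since $\ell$ is at least a constant times the squared $\omega$-distance to its zeros, $\av{e_{\theta_d}(q)}\ge c\nu^{-5}$. In both cases, \eqref{e:sand} finishes the proof. \qed

\section*{Appendix C -- The Fixed Points at Large Order}

The following inequality takes the place of convexity.

\begin{lemma}\label{l:oracle}
Let $q$ be a fixed point of $\Phi_M$ and let $\theta=\theta(q)$. For every $\tilde q\in\cA_M$ with $\tilde q\ge a_+$,
\[
\av{w\,e_\theta(q)}\le\av{e_\theta(\tilde q)} .
\]
\end{lemma}

\begin{proof}
Let $Y=u^2(q-a)(1/\tilde q-1/q)$. By \eqref{e:fix}, $\av Y=0$. It suffices to show that $Y\ge w\,e_\theta(q)-e_\theta(\tilde q)$ pointwise.

On the range $q\ge a_+$, the quantity $u^2(q-a)$ increases with $q$. By \eqref{e:grad}, $f_\theta$ is convex in $T$ on that range. So where $q\ge a_+$, the tangent inequality gives $Y\ge e_\theta(q)-e_\theta(\tilde q)$.

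Where $q<a$, use $\tilde q\ge a$ and put $z=S/(q+\theta)>1$. Then
\[
Y\ge u^2(a-q)\Big(\frac1q-\frac1a\Big)=w(z-1)^2\ge w\,h(z)=w\,e_\theta(q).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:trans}
Let $p$ be a real polynomial of degree at most $\nu$, and let $I$ be a compact interval with $\max_I|p|\ge\frac12$. Each component $J$ of $\{x\in I:|p|<\frac12\}$ has an endpoint at which $|p|=\frac12$. On the part of $J$ within $|J|/(4\nu^2)$ of any such endpoint, $|p|>\frac14$. Consequently,
\[
\big|\{x\in I:\tfrac14<|p|<\tfrac12\}\big|\ge\frac1{4\nu^2}\big|\{x\in I:|p|<\tfrac12\}\big| .
\]
\end{lemma}

\begin{proof}
The first statement holds because $J\ne I$. The second follows from Markov's inequality, which gives $|p'|\le\nu^2/|J|$ on $J$. Summing over the components gives the last.
\end{proof}

\paragraph{Proof of Theorem~\ref{t:class}.}
Let $\theta_M=\theta(q_M)$, and let $u,\ell,p,w,\hat w$ refer to $(q_M,\theta_M)$. Taking $V=1$ in \eqref{e:fix} shows that $\theta_M<\max S$. Pass to a subsequence with $\theta_M\to\theta\ge0$. Then $\ell\to\ell_\infty=1-\theta A$ uniformly. Lemmas \ref{l:pt}--\ref{l:oracle} give
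\begin{equation}\label{e:budget}
\tfrac12\av{\hat w(u-\ell_+)^2}\le\av{w\,e_{\theta_M}(q_M)}\le\varepsilon_M(\theta_M)=O(M^{-4}).
\end{equation}
In particular, $u\to0$ in measure on $\{\ell_\infty<0\}$. The zeros of $\ell_\infty$ form a finite set.

\emph{Each band is served or ignored.} Let $I$ be a compact interval in a component of $\{\ell_\infty>0\}$. By \eqref{e:pu} and \eqref{e:budget}, the set $\{x\in I:\frac14<|p|<\frac12\}$ has length $O(M^{-4})$. By Lemma~\ref{l:trans}, for each large $M$ one of the following holds:
\begin{enumerate}
\item[(i)] $|p|<\frac12$ throughout $I$;
\item[(ii)] $|p|\ge\frac12$ on $I$, outside a set of length $O(M^{-2})$.
\end{enumerate}
Under (i) we have $\hat w\ge\frac23$, so \eqref{e:budget} gives $u-\ell\to0$ in measure on $I$. Under (ii) we have $|u-\ell|\ge c$ outside the exceptional set, so \eqref{e:budget} gives $\hat w\to0$, and hence $u\to0$, in measure on $I$.

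Fix one such interval in each component. Pass to a subsequence along which its alternative does not change. Every larger compact interval in the same component eventually satisfies the same alternative. Thus $u\to\ell_\infty\one_B$ in measure, for some union $B$ of components.

Passing to the limit in $D(q_M,\theta_M)=d$ gives $\theta\mu(B)+\av{S\one_{B^c}}=d$. The set $B$ is nonempty because $d<\sigma^2$. If $\theta=0$, the only component is $[-1,1]$, and we would get $d=0$. So $(\theta,B)$ is a water-filling solution, and $q_M\to q_B$ in measure. Since $\av{q_M}\le\sigma^2+d$, property (C) gives $\cR(q_M)\to R_B$.

\emph{The rate for a complete solution.} Suppose that the solution is complete and $\theta=\theta_d$ is regular. The right side of \eqref{e:budget} is now $O(M^{-6})$. The bands at level $\theta_M$ and their edges converge to those at level $\theta_d$.

Let $I$ be the closure of a band at level $\theta_M$. Let $I_0$ be the corresponding limiting band with small fixed neighborhoods of its edges removed. Choose these so small that $|\ell'|\ge c$ on neighborhoods of twice the size. For large $M$, alternative (i) holds on $I_0$. Let $J\supset I_0$ be the component of $\{x\in I:|p|<\frac12\}$ that contains it.

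Let $x_e$ be an edge of $I$, and let $x_1$ be the endpoint of $J$ on that side. Since $p(x_e)=1$, we have $|p(x_1)|=\frac12$. By Lemma~\ref{l:trans}, there is an interval of length $c/M^2$ in $J$, adjacent to $x_1$, on which $\frac14<|p|<\frac12$. On that interval, $\ell\ge c|x_1-x_e|$. Hence \eqref{e:pu} and \eqref{e:budget} give
\[
|x_1-x_e|^2M^{-2}\le CM^{-6},\qquad\text{that is,}\qquad|x_1-x_e|\le CM^{-2}.
\]
At points between $x_e$ and $x_1$ where $q_M<a$, we have $e_{\theta_M}(q_M)\le e_{\theta_M}(0)=h(S/\theta_M)\le CM^{-4}$. These points contribute $O(M^{-6})$ to $\av{e_{\theta_M}(q_M)}$, because $\mu$ has a bounded density near the edges. At every other point, either $w=1$, or the point lies in one of the intervals $J$, where $w\ge c$ by Lemma~\ref{l:pt}. So \eqref{e:budget} gives $\av{e_{\theta_M}(q_M)}=O(M^{-6})$, and \eqref{e:sand} completes the proof. \qed

\section*{Appendix D -- Proof of Theorem~\ref{t:trap}}

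We minimize $\cR$ under a constraint that keeps the ignored bands almost empty. We then show that the constraint is not active.

Since $\theta_0$ is regular, its bands have disjoint closures. Choose sets $\Omega$, $\Omega'$ and $Z$, each a finite union of compact intervals, as follows (neighborhoods are relative to $[-1,1]$). The set $\Omega$ is a neighborhood of $\overline B$, and $\Omega'$ is a neighborhood of $\Omega$. The set $Z$ is a neighborhood of the closures of the other bands, and it is disjoint from $\Omega'$. Let $\Theta$ be a compact interval around $\theta_0$, so small that all its levels are regular and their bands lie in the interior of $\Omega\cup Z$. We call the bands in $\Omega$ \emph{served}.

By Weierstrass's theorem, some polynomial has modulus at most $\frac12$ on $\Omega$ and at least $2$ outside $\Omega'$. A suitable even power of it is a polynomial $W_M\ge0$ of degree at most $M$ that satisfies, for large $M$,
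\[
W_M\le e^{-cM}\ \text{ on }\Omega,\qquad W_M\ge e^{cM}\ \text{ outside }\Omega'.
\]
Put $\delta=M^{-20}$, $u_0=q/(q+\theta_0)$, and
\[
\cC_M=\{q\in\cA_M:\av{\one_Zu_0}\le\delta\},\qquad m_M=\inf_{\cC_M}\cR .
\]

\paragraph{Step 1: the constrained minimizers.}
Approximate the continuous function $q_B$ uniformly by $1/T_0$, with $T_0$ a fixed positive polynomial. For large $M$, the spectrum $1/(T_0+W_M)$ lies in $\cC_M$ and approximates $q_B$ almost as well. By (C), $\limsup m_M\le R_B$.

Outside $Z$, the spectrum $q_B$ equals $(S-\theta_0)_+$. On $Z$ it vanishes, and $f_{\theta_0}(q)-f_{\theta_0}(0)\ge u_0^2/2-u_0S/\theta_0$. So Lemma~\ref{l:pt} gives, for $q\in\cC_M$,
\begin{equation}\label{e:coer}
2\cR(q)\ge\Psi(q,\theta_0)\ge2R_B+\tfrac12\av{(u_0-\one_B(1-\theta_0A))^2}-C\delta .
\end{equation}
Hence $m_M\to R_B$.

Adding a positive constant to $T$ preserves $\cC_M$. It strictly decreases $\cR$ as long as $\av q>\sigma^2+d$, since the derivative of $2\cR$ in that direction is $\av{g[q]}-\av q$. By Lemma~\ref{l:desc}, the minimizers of $\cR$ on $\cC_M$ therefore form a nonempty compact set $\mathcal N_M$, on which $\av q\le\sigma^2+d$. By \eqref{e:coer} and (C), any sequence of such minimizers tends to $q_B$ in measure, and its levels $\theta(q)$ tend to $\theta_0$.

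\paragraph{Step 2: a perturbation when the constraint is active.}
Suppose that for infinitely many $M$ some $q=1/T\in\mathcal N_M$ has $\av{\one_Zu_0}=\delta$. Let $\theta=\theta(q)$, and let $a,\ell,p$ refer to this level.

The set $\{x\in Z:u_0\ge\delta/2\}$ has $\mu$-measure at least $\delta/2$ and has $O(M)$ components. So it contains an interval $I_1$ of length at least $M^{-C}$, on which $T\le M^C$. By Markov's inequality, the first $2r$ derivatives of $T$ are also bounded by $M^C$ on $I_1$, with a larger $C$. Let $x_0$ be the midpoint of $I_1$. Put $\Pi=(x-x_0)^{2r}$, and let $\Lambda$ be the Taylor polynomial of $T$ at $x_0$ of degree $2r-1$. The coefficients of $\Lambda$ are at most $M^C$ in modulus, and
\begin{equation}\label{e:tay}
(T-\Lambda)/\Pi\ge-M^C\quad\text{on }[-1,1].
\end{equation}
On $I_1$ this is Taylor's theorem. Off $I_1$ it follows from $T>0$.

Let $E=\pm\prod(x-x_e)$, the product being over the edges of the served bands at level $\theta$. Choose the sign so that $E>0$ exactly on those bands. Then $\deg E\le r$. The function $\varphi=E/(a\Pi)$ is analytic and bounded on a fixed complex neighborhood of $\Omega'$, and $c\le\varphi\le C$ on $\Omega'$. Define
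\[
V_1=-E\,\frac{T-\Lambda}\Pi,\qquad\psi=\varphi-\frac{E\Lambda}\Pi,\qquad\text{so that}\quad V_1+\psi=\varphi(1-aT)\ \text{ on }\Omega'.
\]
Here $V_1$ is a polynomial of degree at most $M$, and $\psi$ is analytic and bounded by $M^C$ on the same neighborhood.

The Bernstein--Walsh theorem \cite{Wa} states that a function analytic and bounded by $H$ on a fixed neighborhood of $\Omega'$ is approximated on $\Omega'$ within $CHe^{-ck}$ by a polynomial of degree $k$. Taking $k=\lfloor\sqrt M\rfloor$, we get a polynomial $V_2$ with
\[
|V_2-\psi|\le\tau:=e^{-c\sqrt M}\ \text{ on }\Omega',\qquad|V_2|\le e^{C\sqrt M}\ \text{ on }[-1,1].
\]
The second bound follows from Bernstein's growth inequality on one interval of $\Omega'$. With $t=M^{-9}$, put
\[
T_2=T+t(V_1+V_2+\tau)+W_M,\qquad
T_1=\begin{cases}T+t\varphi(1-aT)&\text{on }\Omega,\\ T&\text{elsewhere.}\end{cases}
\]
On $\Omega$ we have $T_1=(1-t\varphi a)T+t\varphi>0$ and $0\le T_2-T_1\le3\tau$. On $\Omega'\setminus\Omega$ we have $a<0$, so $T_2\ge T$. Outside $\Omega'$ we have $E<0$, so \eqref{e:tay} gives $V_1\ge-M^C$. There $W_M$ dominates, and again $T_2\ge T$. Thus $q_2=1/T_2$ belongs to $\cC_M$. Write $q_1=1/T_1$ for the intermediate spectrum.

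\paragraph{Step 3: the perturbation lowers the rate.}
At level $\theta$, passing from $q$ to $q_1$ changes $u=1/(1+\theta T)$ by $O(t)$, uniformly in $x$. It follows that $D(q_1,\theta)-d=O(t)$, and that both $q_1$ and $q_2$ tend to $q_B$ in measure. In particular, $\theta'=\theta(q_2)$ lies in $\Theta$ for large $M$. We make three comparisons.

First, compare $q_2$ with $q_1$ at level $\theta'$. On $\Omega$, \eqref{e:grad} gives $\partial_Tf_{\theta'}\le\max S$, so $f_{\theta'}$ rises by at most $C\tau$. On $Z$ we have $q_2\le q_1=q$, so it rises by at most $S/\theta'-S/(q+\theta')\le Cu_0$. Elsewhere $q_2\le q_1$ and $S<\theta'$, so it does not rise. Hence
\[
2\cR(q_2)=\Psi(q_2,\theta')\le\Psi(q_1,\theta')+C(\tau+\delta).
\]

Second, by \eqref{e:conc}, $\Psi(q_1,\cdot)$ is strongly concave in $\lambda$ on $\Theta$, uniformly in large $M$. Its $\lambda$-derivative at $\theta$ is $O(t)$. Hence
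\[
\Psi(q_1,\theta')\le\Psi(q_1,\theta)+Ct^2 .
\]

Third, compare $q_1$ with $q$ at level $\theta$. On $\Omega$, \eqref{e:p} gives $T_1-T=t\varphi Sp/\theta$. Along the segment from $T$ to $T_1$, the value $p$ moves linearly to $(1-t\varphi a)p$. It keeps its sign, which is also the sign of $q-a$. By \eqref{e:grad}, $f_\theta$ does not increase along the segment.

Let $I$ be the closure of a served band, and let $G=\{x\in I:\frac14<|p|<\frac12\}$. On $G$ we have $|T_1-T|\ge ct$, and $\frac18\le|p|\le\frac12$ along the whole segment. By \eqref{e:pu}, along the segment
\[
u^2|q-a|\ge\theta u^2|u-\ell|\ge c\ell^3 .
\]
The band has an edge, where $p=1$, because the solution is incomplete. Also $p\to0$ in measure on $I$. So Lemma~\ref{l:trans} gives $|G|\ge cM^{-2}$. Since $\ell\ge c\operatorname{dist}(x,\partial I)$, we get $\av{\one_G\ell^3}\ge cM^{-8}$. Therefore
\[
\Psi(q_1,\theta)\le2\cR(q)-ctM^{-8}.
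\]

Together, the three comparisons give
\[
2\cR(q_2)\le2\cR(q)-cM^{-17}+C(M^{-18}+M^{-20}+\tau)<2\cR(q)
\]
for large $M$. This contradicts the minimality of $q$.

\paragraph{Step 4: the invariant set.}
For large $M$, we have shown that $\mathcal N_M$ lies in the open set $\mathcal U=\{q\in\cA_M:\av{\one_Zu_0}<\delta\}$. Its points are thus local minimizers of $\cR$, hence fixed points. So $\Phi_M^{-1}(\mathcal U)$ is an open neighborhood of $\mathcal N_M$. By compactness, for some $0<\gamma<1/M$ this neighborhood contains
\[
\mathcal O_M=\{q\in\mathcal U:\ \cR(q)<m_M+\gamma,\ \av q<\sigma^2+d+1\}.
\]
Lemma~\ref{l:desc} now gives $\Phi_M(\mathcal O_M)\subset\mathcal O_M$. This set is open and contains $\mathcal N_M$. On it, $m_M\le\cR<m_M+1/M$, and $m_M\to R_B$. \qed

\section*{Appendix E -- Proofs of Theorem~\ref{t:conv} and Theorem~\ref{t:order}(a)}

\paragraph{Theorem~\ref{t:conv}(a).}
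Consider the unconstrained recursion $q^{(0)}=q_0$, $q^{(n+1)}=g[q^{(n)}]$. Its iterates are positive and continuous. We use the classical telescoping argument \cite{Bo,CT}. Given $\varepsilon>0$, Theorem~\ref{t:order} provides an autoregressive $\tilde q$ with $\cR(\tilde q)<R(d)+\varepsilon$. Its channel has $\av\rho=d$ and $\av{\log(v/s)}\le2\cR(\tilde q)$. Apply \eqref{e:three} to each $q^{(k)}$ with this channel, and sum:
\[
\sum_{k<n}2\big(\cR(q^{(k)})-\cR(\tilde q)\big)\le\Delta(v,q_0).
\]
Hence $\cR(q^{(n)})<R(d)+2\varepsilon$ for some $n$.

We claim that $\log\Phi_M^nq_0\to\log q^{(n)}$ in $L^1(\mu)$ as $M\to\infty$, for each fixed $n$. For the induction step, suppose that $\log q_M\to\log q$ in $L^1$, with $q$ positive and continuous. By (C), $\theta(q_M)\to\theta(q)$. Now $\log g[q]=\log u+\log(\theta+Su)$, and $\log u$ is a Lipschitz function of $\log(q/\theta)$. So the functions $g[q_M]$ are uniformly bounded, and $\log g[q_M]\to\log g[q]$ in $L^1$. For any fixed autoregressive $q'$, \eqref{e:pyth} gives
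\[
\limsup_{M\to\infty}\Delta(g[q_M],\Phi_Mq_M)\le\lim_{M\to\infty}\Delta(g[q_M],q')=\Delta(g[q],q').
\]
By Weierstrass's theorem, the right side can be made arbitrarily small. Since $h(e^y)\ge c\min(y^2,|y|)$, it follows that $\log\Phi_Mq_M\to\log g[q]$ in $L^1$. This proves the claim.

By descent and (C), $\limsup_M\cR_M^\infty(q_0)\le\cR(q^{(n)})<R(d)+2\varepsilon$. So $\cR_M^\infty(q_0)\to R(d)$. These numbers are rates of fixed points, and every solution that Theorem~\ref{t:class} extracts from those fixed points must be complete. If $\theta_d$ is regular, every subsequence therefore has a further subsequence along which $M^6(\cR_M^\infty(q_0)-R(d))$ is bounded. So the whole sequence is bounded. The lower bound is Theorem~\ref{t:order}(c). \qed

\paragraph{Theorem~\ref{t:conv}(b).}
By Lemma~\ref{l:desc}, every final rate is the rate of a fixed point. Apply Theorem~\ref{t:class} to an arbitrary sequence of fixed points. By hypothesis every limiting solution is complete, and the same subsequence argument applies. \qed

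\paragraph{Theorem~\ref{t:conv}(c).}
A solution with level $\theta\ge S_{\min}$ has distortion at least $\av{\min(S,\theta)}\ge S_{\min}>d$. A lower level has the single band $[-1,1]$. So the complete solution is the only one.

By Appendix C, any sequence of fixed points $q_M$ has $\theta(q_M)\to d$ and eventually satisfies alternative (i) on $[-1,1]$. Then \eqref{e:budget} gives $\av{p^2}=O(M^{-4})$. The Cauchy--Schwarz inequality, applied to the cosine coefficients of $p$, gives
\begin{equation}\label{e:nik}
\max|p|^2\le(2\nu+1)\av{p^2}.
\end{equation}
So $q_M\to S-d$ uniformly. As the sequence was arbitrary, this convergence is uniform over all fixed points.

At $q=a$ we have $\partial_T^2f_\theta=q^2u^2>0$. Suppose that $M$ is large and that $q\ne q'$ are fixed points, with levels $\theta$ and $\theta'$. Then $\Psi(\cdot,\theta)$ and $\Psi(\cdot,\theta')$ are strictly convex in $T$ on the segment from $1/q$ to $1/q'$. They are stationary at $q$ and $q'$, respectively. Hence
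\[
\Psi(q,\theta)<\Psi(q',\theta)\le\Psi(q',\theta')<\Psi(q,\theta')\le\Psi(q,\theta),
\]
which is absurd. So the fixed point is unique. By Lemma~\ref{l:desc}, it is the minimizer and the limit of every trajectory. \qed

\paragraph{Theorem~\ref{t:order}(a).}
Let $q_M$ be the unique fixed point, and fix $1<\kappa'<\kappa$. For $\theta$ near $d$, the function $1/a=A/\ell$ is analytic and uniformly bounded on and inside the ellipse $\{(\zeta+\zeta^{-1})/2:|\zeta|=\kappa'\}$. Truncate its Chebyshev series at degree $M$ and subtract a bound on the error. This gives $\tilde q\in\cA_M$ with $0\le\tilde q-a\le C\kappa'^{-M}$, and so $\av{e_\theta(\tilde q)}\le C\kappa'^{-2M}$. Take $\theta=\theta(q_M)$. Since $w\ge c$, Lemma~\ref{l:oracle} and \eqref{e:sand} give $R_M(d)-R(d)\le C\kappa'^{-2M}$.

For the lower bound, form $p$ from $q_M$ at level $d$. It tends uniformly to zero, so Lemma~\ref{l:pt} gives $e_d(q_M)\ge cp^2$. It equals $1$ at a zero of $\ell$ on the ellipse with parameter $\kappa$, so Bernstein's growth inequality gives $\max|p|\ge\kappa^{-\nu}$. By \eqref{e:nik} and \eqref{e:sand}, $R_M(d)-R(d)\ge c\kappa^{-2M}/M$. Letting $\kappa'\uparrow\kappa$ completes the proof. \qed

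\end{document}
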